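# Identifiability of Latent Class Mixed Model Variational Autoencoders with a Learned Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classes of a longitudinal clustering model can be read as phenotypes only if the data determine them. For the Latent Class Mixed Model Variational Autoencoder (LCMM-VAE), Letzelter et al. (2026) prove this when the decoder and the noise variances are known, and leave the learned decoder open. We prove identifiability for an unknown decoder that need only be measurable and injective almost everywhere. The noise variances may also be unknown, under a condition met by generic ELU networks with more than twice as many markers as latent dimensions. Conditions on the design then determine the number of classes, their proportions and the partition. They also determine the mixed-model parameters up to a rigid motion of the latent space. For the usual designs, this costs one additional visit of one subject, which cannot be spared. For cohorts without any well-observed subject, we give a necessary and sufficient condition for identifying the decoder. The main tool is Ax's theorem on the transcendence of exponentials.

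**Keywords:** identifiability, longitudinal data, variational autoencoders, mixed-effects models, latent class models

## 1. Introduction

Longitudinal health cohorts are often summarised by a few classes, each described by a trajectory. The LCMM-VAE of Letzelter et al. (2026) does this for many markers at once, by placing a mixture of linear mixed models behind a neural decoder. Its class proportions and trajectories are meant to be interpreted. They should therefore agree between any two parameter sets that give the data the same law.

Two kinds of guarantee are available. With a *fixed decoder* and fixed noise variances, Letzelter et al. (2026, Appendix E) identify the latent parameters, provided that the class proportions are distinct and one subject has a full-rank design. With a *learned decoder*, they sketch how the results of Kivva et al. (2022) would give identifiability up to an affine map. That route needs a piecewise-affine decoder and known noise, whereas their fitted model has ELU activations and learns its noise.

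We show that the visit structure of the model can replace any assumption on the functional form of the decoder. Our contributions are:

- **Identifiability of the classes with a learned decoder and learned noise** (Theorem 1). The number of classes is unknown, and their proportions may be equal. The remaining ambiguity is a rigid motion, which reduces to a signed permutation and a shift when the random-effect covariances are distinct.
- **An exact criterion for sparse cohorts** (Theorem 2). A rank condition and a symmetry condition are together necessary and sufficient for identifying the decoder. Two visits per subject can suffice.
- **An account of the conditions** (Appendix A.7). They hold for generic ELU decoders with enough markers, and counterexamples show what fails without the additional visit, the covariance condition or the noise condition.

## 2. Related Work

**Mixtures and factor models in statistics.** Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), and mixtures of regressions are identifiable under a covering condition on the design (Hennig, 2000). Nonparametric latent structures can be recovered from three conditionally independent and sufficiently informative views (Hu and Schennach, 2008; Allman et al., 2009). In linear factor analysis, the row-deletion property of Anderson and Rubin (1956) identifies the noise variances.

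**Mixture priors.** Kivva et al. (2022) identify a Gaussian-mixture latent up to an affine map under a weakly injective, piecewise-affine decoder. Wu (2026) admits discontinuous and non-injective piecewise-affine decoders, and shows how symmetries of the mixture obstruct identification. Both need only one observation per subject, and both rely on the affine pieces.

**Auxiliary variables and temporal structure.** Khemakhem et al. (2020) allow general injective decoders when the noise is known and the prior is a factorial exponential family given a covariate. Ong et al. (2025) apply this to the single-class model. Hälvä and Hyvärinen (2020) treat hidden Markov labels. Hälvä et al. (2021) allow unknown noise and recover independent non-Gaussian processes under a smooth decoder. Lachapelle et al. (2022) identify an isotropic noise variance when there are more outputs than latent coordinates. Sahani (2026) obtains affine identifiability from three conditionally independent views with exponential-family recognition factors.

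**Relation to prior work.** The prior of the LCMM-VAE remains a mixture given the covariates. Its coordinates are dependent, and its visits remain dependent given the class. The results above therefore do not cover it with a general decoder. We borrow the cancellation of Jacobians in density ratios from Khemakhem et al. (2020), the study of maps between latent spaces from Xi and Bloem-Reddy (2023), and analytic continuation from Kivva et al. (2022). The new step shows that the map between two equivalent latent spaces must be affine, rather than assuming so on pieces. It uses a theorem of Ax (1971), which Améndola and Rodriguez (2026) have applied to a different question, the finiteness of the set of modes of a Gaussian mixture.

## 3. The LCMM-VAE with a Learned Decoder

**Problem formulation.** Subject $i\in\{1,\dots,N\}$ has $n_i$ visits. Visit $j$ has markers $y_{ij}\in\mathbb R^K$, a latent state $z_{ij}\in\mathbb R^L$, and fixed design rows $x_{S,ij}\in\mathbb R^S$ and $x_{R,ij}\in\mathbb R^R$. Stacking over visits gives $Y_i$, $Z_i$, $X_{S,i}$ and $X_{R,i}$. We ask what the laws of the $Y_i$ determine. Throughout, $\partial f$ is the Jacobian matrix of $f$, and null sets are Lebesgue-null.

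### 3.1 Generative Model

Each subject has a class $c_i\sim\mathrm{Cat}(\pi)$ in $\{1,\dots,G\}$ and a matrix $A_{R,i}$ whose $l$-th row is $\mathcal N(0,D_l)$. Then
$$
z_{ij}=B^{(c_i)}x_{S,ij}+A_{R,i}\,x_{R,ij}+\varepsilon_{ij},\qquad y_{ij}=f(z_{ij})+\eta_{ij},\tag{1}
$$
with $\varepsilon_{ij}\sim\mathcal N(0,I_L)$ and $\eta_{ij}\sim\mathcal N(0,\operatorname{diag}\sigma_y^2)$. The classes, the rows of $A_{R,i}$ and the noises are all independent. The population coefficients are $A_S=\sum_g\pi_gB^{(g)}$, and the class departures are $\Delta^{(g)}=B^{(g)}-A_S$.

A parameter set $\Theta=(G,\pi,\{B^{(g)}\},\{D_l\},f,\sigma_y^2)$ is *admissible* if the $\pi_g$ are positive, the $B^{(g)}$ are pairwise distinct, the $D_l$ are positive semidefinite, and $f:\mathbb R^L\to\mathbb R^K$ is Borel and injective outside a null set. The case $R=0$ is allowed. Two parameter sets $\Theta$ and $\tilde\Theta$, with the same $L$, are *equivalent* if they give every $Y_i$ the same law.

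### 3.2 Conditions

Three conditions concern the design alone.

- **(C1)** The map $D\mapsto(x_{R,ij}^\top Dx_{R,ij'})_{i,\,j\ne j'}$ is injective on symmetric $R\times R$ matrices.
- **(C2)** The design has an intercept: some $u\in\mathbb R^S$ satisfies $u^\top x_{S,ij}=1$ for all $i,j$.
- **(C3)** For some subject $i_0$, the matrix $X_{S,i_0}$ has rank $S$, and deleting any one row of $[X_{S,i_0}\ X_{R,i_0}]$ leaves its rank unchanged.

For sparse cohorts, we replace (C3) by the following weaker condition.

- **(C3′)** However the subjects are split into $G$ possibly empty groups, the pooled fixed-effect design of some group has rank $S$.

The last condition separates the decoder from the noise. A $K\times L$ matrix has the *row-deletion property* if, after any one row is removed, it still contains two disjoint sets of $L$ independent rows.

- **(C4)** At least one of the following holds:
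  - (a) $f$ and $\tilde f$ are locally Lipschitz, and $\partial f$ has the row-deletion property on a set of positive measure;
  - (b) each coordinate of $f$ and of $\tilde f$ is bounded above or bounded below;
  - (c) $\tilde\sigma_y^2=\sigma_y^2$.

### 3.3 Identifiability

A rigid motion is a map $\tau(z)=Qz+b$ with $Q$ orthogonal. We say that $\tilde\Theta$ *matches* $\Theta$ through $\tau$ if $\tilde G=G$ and, after relabelling the classes,
$$
\tilde\pi_g=\pi_g,\quad \tilde A_S=QA_S+bu^\top,\quad \tilde\Delta^{(g)}=Q\Delta^{(g)},\quad \tilde D_m=D_l\ \text{ whenever }Q_{ml}\ne0.\tag{2}
$$
This ambiguity is unavoidable, since (2) with $\tilde f=f\circ\tau^{-1}$ and the same noise gives an equivalent parameter set. If the $D_l$ are pairwise distinct, (2) forces $Q$ to be a signed permutation.

Let $V=\operatorname{span}\{e_l:D_l\ne0\}$. The *active subspace* is
$$
W=V+\operatorname{span}\bigl\{B^{(g)}x_{S,ij}-B^{(g')}x_{S,i'j'}\bigr\},
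$$
the span running over all classes and visits. It collects the directions in which classes, visits or subjects differ. Let $\Pi$ be the orthogonal projection onto $W$.

**Theorem 1 (Classes).** *Let $\Theta$ and $\tilde\Theta$ be admissible and equivalent, and assume (C1)–(C4). Then there is a rigid motion $\tau$ such that:*

1. *$\tilde\sigma_y^2=\sigma_y^2$, and $\tilde\Theta$ matches $\Theta$ through $\tau$.*
2. *The joint law of a subject's class and observations is the same under both parameter sets. This holds for every design whose rows satisfy $u^\top x_S=1$, whether or not it occurs in the cohort.*
3. *$\tilde\Pi\,\tilde f^{-1}(f(z))=\tilde\Pi\,\tau(z)$ for almost every $z$. In particular, if $W=\mathbb R^L$, then $\tilde f\circ\tau=f$ almost everywhere.*

Part 2 identifies the posterior class probabilities, hence the partition, and the law of each class's markers at any time. Parts 1 and 2 hold for every admissible value of the latent parameters, even when $L$ is larger than needed. When $W=\mathbb R^L$ and the decoders are continuous, part 3 also identifies the decoded trajectories $f(B^{(g)}x_S)$.

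Without a well-observed subject, the answer depends on the parameters. Let $p_i$ be the density of $Z_i$. A *slice* is a function
$$
s(z)=p_i(z_1,\dots,z_{j-1},z,z_{j+1},\dots,z_{n_i}),
$$
obtained by choosing a subject and a visit and freezing the other latent states. Let $\rho$ be the largest integer for which there are slices $s_0,\dots,s_\rho$ whose log-ratios $\log(s_k/s_0)$, $1\le k\le\rho$, have independent gradients at some point. Let $\Sigma$ be the group of rigid motions that leave every slice invariant. Both depend only on the design and the latent parameters of $\Theta$.

**Theorem 2 (Decoder).** *Let $\Theta$ be admissible, and assume (C1), (C2) and (C3′).*

1. *Suppose $\rho=L$. Then $\Sigma$ is finite. Every admissible $\tilde\Theta$ that is equivalent to $\Theta$ and satisfies (C4) has $\tilde\sigma_y^2=\sigma_y^2$ and matches $\Theta$ through a rigid motion $\tau$. If $\Sigma$ is trivial, or if both decoders are continuous and injective, $\tau$ can be chosen so that $\tilde f\circ\tau=f$ almost everywhere.*
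2. *Suppose $\rho<L$ or $\Sigma$ is non-trivial. Then there is a Borel bijection $h$, not almost everywhere equal to an affine map, such that replacing $f$ by $f\circ h^{-1}$ gives an equivalent admissible parameter set. If $\rho\le L-2$, $h$ can be taken to be a smooth diffeomorphism.*

Thus, once the noise is identified, the decoder is identifiable up to a rigid motion if and only if $\rho=L$ and $\Sigma$ is trivial. Both hold whenever every $D_l$ is non-zero (Remark 10).

## 4. Discussion

Letzelter et al. (2026) use cubic splines for the fixed effects, with either no random effects or a random intercept and slope. For such designs, (C1)–(C3) ask only that the best-observed subject keep a full-rank design after losing any one visit (Remark 10). The minimal number of visits of that subject rises from $S$ to $S+1$. In return, the decoder, the noise and $G$ can all be learned, and balanced classes are covered.

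Generic ELU decoders with non-decreasing hidden widths are injective and satisfy (C4a) when $K\ge2L+1$ (Remark 11). This inequality holds in their simulation ($K=50$, $L=3$) and on PhysioNet ($K=35$, $L=10$).

**Limitations.** The results concern the law of fully observed visits, and give no rates of estimation. When $K\le2L$, as on their gait data, we need one-sided bounds on the decoders or known noise. Injectivity can be localised (Remark 12), but we do not remove it. For continuous decoders, we do not settle the case $\rho=L-1$, where our counterexample is discontinuous.

## 5. Conclusion

Under conditions that can be checked on the design, and one condition on the noise, the classes of an LCMM-VAE remain identifiable when its decoder is learned. The decoder need not be piecewise affine, and the latent ambiguity is a rigid motion rather than a general affine map. Two questions follow: at what rate the classes can be estimated, and whether they remain identifiable when the noise variances are not.

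## Appendix A. Proofs of Identifiability

"Analytic" means real-analytic. We use two standard facts without further comment. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically.

We also use the following form of Ax (1971, Theorem 3), applied to the fraction field of the analytic functions with the partial derivatives as derivations.

**Ax's theorem.** *Let $\ell_1,\dots,\ell_m$ be analytic on a connected open subset of $\mathbb R^d$, and suppose that no non-trivial rational combination of them is constant. Then*
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\ell_1,\dots,\ell_m,e^{\ell_1},\dots,e^{\ell_m})\ \ge\ m+\max_w\operatorname{rank}\partial\ell(w).
$$

### A.1 The Latent Law

Given the class, the latent coordinates are independent. Coordinate $l$ of subject $i$ has covariance $\Omega_{i,l}=X_{R,i}D_lX_{R,i}^\top+I_{n_i}$ across visits. The law $P_i$ of $Z_i$ therefore has density
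$$
p_i(z_1,\dots,z_{n_i})=\exp\Bigl(-\tfrac12\sum_{j,j'}z_j^\top\Lambda^i_{jj'}z_{j'}\Bigr)\sum_{g}\alpha_{ig}\exp\Bigl(\sum_j\beta_{igj}^\top z_j\Bigr).\tag{3}
$$
Here $\alpha_{ig}>0$, and $\Lambda^i_{jj'}$ is diagonal with $l$-th entry $(\Omega_{i,l}^{-1})_{jj'}$. The $l$-th coordinates of $(\beta_{igj})_j$ form the vector $\Omega_{i,l}^{-1}X_{S,i}b_l^{(g)}$, where $b_l^{(g)\top}$ is the $l$-th row of $B^{(g)}$.

Under (C1), the matrices $\Omega_{i,l}^{-1}$ are diagonal for all $i$ if and only if $D_l=0$. Hence
$$
e_l\in V\iff(\Lambda^i_{jj'})_{ll}\ne0\ \text{ for some }i\text{ and }j\ne j'.\tag{4}
$$

Consider two latent models with the same designs, of dimensions $L$ and $\tilde L$. A *link* is a Borel map $h:\mathbb R^L\to\mathbb R^{\tilde L}$, injective outside a null set, that sends every $P_i$ to $\tilde P_i$ when applied at each visit.

Restrict a link to a conull Borel set on which it is injective. By the Lusin–Souslin theorem, it maps Borel sets to Borel sets. The one-visit laws have positive densities, so $h(A)$ is null exactly when $A$ is. The $\sigma$-finite measure $A\mapsto\operatorname{Leb}(h(A))$ thus has a density $J$ with values in $(0,\infty)$, and
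$$
p_i(z_1,\dots,z_{n_i})=\tilde p_i\bigl(h(z_1),\dots,h(z_{n_i})\bigr)\prod_jJ(z_j)\quad\text{almost everywhere}.\tag{5}
$$

### A.2 Identifiability of the Latent Model

**Lemma 3.** *Let $\tilde L=L$, and let $\tau(z)=Qz+b$ be an affine link. Under (C1), $Q$ is orthogonal. If (C2) and (C3′) also hold, then $\tilde G=G$ and (2) holds.*

*Proof.* For each subject, the two Gaussian mixtures $\tau(Z_i)$ and $\tilde Z_i$ have the same component covariance and the same distribution of component means.

*Variance.* For coordinates $m$ and $m'$,
$$
\sum_lQ_{ml}Q_{m'l}\bigl(X_{R,i}D_lX_{R,i}^\top+I\bigr)=\delta_{mm'}\bigl(X_{R,i}\tilde D_mX_{R,i}^\top+I\bigr).
$$
The off-diagonal entries and (C1) give $\sum_lQ_{ml}Q_{m'l}D_l=\delta_{mm'}\tilde D_m$. Subtracting leaves $QQ^\top=I$. Multiplying the former identity by $Q_{m'k}$ and summing over $m'$ gives $Q_{mk}D_k=Q_{mk}\tilde D_m$.

*Means and proportions.* We adapt the covering argument of Hennig (2000). Let $\nu=\sum_g\pi_g\delta_{QB^{(g)}+bu^\top}$ and $\tilde\nu=\sum_g\tilde\pi_g\delta_{\tilde B^{(g)}}$. Their images under $B\mapsto BX_{S,i}^\top$ agree for every $i$.

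If $\nu\ne\tilde\nu$, then $\nu-\tilde\nu$ has a negative atom $B_0$ and at most $G$ positive atoms. For each $i$, some positive atom $B$ must satisfy $(B-B_0)X_{S,i}^\top=0$. Grouping the subjects by that atom gives at most $G$ groups, each with pooled design of rank below $S$. This contradicts (C3′). Hence $\nu=\tilde\nu$, which gives the rest of (2). ∎

### A.3 From the Observations to the Latent Space

The next lemma extends the counting argument of Anderson and Rubin (1956) to nonlinear decoders. It does not use injectivity.

**Lemma 4.** *If $\Theta$ and $\tilde\Theta$ are equivalent and (C4) holds, then $\tilde\sigma_y^2=\sigma_y^2$.*

*Proof.* Let $z$ and $\tilde z$ be the latent states of one visit in the two models. Split the markers into sets $I_0$, $I_+$ and $I_-$, according to whether $\sigma_{y,k}^2-\tilde\sigma_{y,k}^2$ is zero, positive or negative. Dividing characteristic functions gives, for every $I\subseteq I_0$,
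$$
\bigl(f_I(z),\,f_{I_+}(z)+\xi\bigr)\ \overset{d}{=}\ \bigl(\tilde f_I(\tilde z),\,\tilde f_{I_+}(\tilde z)\bigr),\tag{6}
$$
with $\xi$ an independent non-degenerate Gaussian vector. The symmetric identity holds for $I_-$.

Under (b), a variable of the form $f_k(z)+\xi_k$ is unbounded on both sides, so $I_+$ is empty. By symmetry, so is $I_-$.

Under (a), let $q$ be the essential supremum of $\operatorname{rank}\partial f_{I_0}$. Choose $I\subseteq I_0$ of size $q$ such that $\partial f_I$ has rank $q$ on a set of positive measure. By the coarea formula, the law of $f_I(z)$ is not carried by a null subset of $\mathbb R^q$; for $q=0$ there is nothing to check. By Fubini's theorem, the left side of (6) is then not carried by a null subset of $\mathbb R^{q+|I_+|}$.

The right side lies in a locally Lipschitz image of $\mathbb R^L$, so $q+|I_+|\le L$. Since $\tilde f_I(\tilde z)$ has the law of $f_I(z)$, the same argument gives $q+|I_-|\le L$.

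Suppose some marker $k$ lies outside $I_0$. Take a point where $\partial f$ has the row-deletion property and $\operatorname{rank}\partial f_{I_0}\le q$. There are two disjoint sets of $L$ independent rows that avoid $k$, and each has at least $L-q$ rows outside $I_0$. Thus $|I_+|+|I_-|\ge2(L-q)+1$, a contradiction. ∎

**Lemma 5.** *If $\Theta$ and $\tilde\Theta$ are admissible and equivalent and (C4) holds, then $h=\tilde f^{-1}\circ f$ is defined almost everywhere and is a link.*

*Proof.* By Lemma 4, we can divide out the characteristic function of the noise. Then $(f(z_{ij}))_j$ and $(\tilde f(\tilde z_{ij}))_j$ have the same law for each $i$.

Let $\tilde T$ be a conull Borel set on which $\tilde f$ is injective. By the Lusin–Souslin theorem, $\tilde f(\tilde T)$ is Borel, and so is the inverse $\tilde f^{-1}$ of $\tilde f|_{\tilde T}$. The set $\tilde f(\tilde T)$ carries the law of $f(z_{11})$, so $h$ is defined almost everywhere. It is injective wherever it is defined and $f$ is injective. Applying $\tilde f^{-1}$ at each visit shows that $h$ sends $P_i$ to $\tilde P_i$. ∎

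### A.4 Rigidity of Links

An *exponential sum* is a non-empty finite sum $\sum_a c_ae^{a^\top w}$ with real vectors $a$ and positive coefficients $c_a$. A *box* is a product of open intervals.

**Lemma 6.** *Let $U\subset\mathbb R^d$ be a box and $\chi:U\to\mathbb R^d$ an analytic map. Let $E_k$ and $\tilde E_k$, $0\le k\le d$, be exponential sums such that*
$$
e^{-\|w\|^2/2}E_k(w)=e^{-\|\chi(w)\|^2/2}\,\tilde E_k(\chi(w))\,\lvert\det\partial\chi(w)\rvert\quad\text{on }U.\tag{7}
$$
*If $r=(\log(E_k/E_0))_{k=1}^d$ has an invertible Jacobian at some point of $U$, then $\chi$ is affine and invertible.*

*Proof.* By analyticity, we may shrink $U$ so that $\partial r$ is invertible throughout. Define $\tilde r$ likewise from the $\tilde E_k$. By (7), $r=\tilde r\circ\chi$. Hence $\partial\chi$ and $\partial\tilde r\circ\chi$ are invertible, and
$$
\partial\chi=(\partial\tilde r\circ\chi)^{-1}\,\partial r.\tag{8}
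$$

*A field of exponentials.* Let $\Gamma\subset\mathbb R^{2d}$ be the graph of $\chi$, let $H$ be its affine hull, and fix $p\in\Gamma$. For $(w,\tilde w)\in H$, each term of $E_k(w)$ or $\tilde E_k(\tilde w)$ is a constant times $e^{\ell}$, where $\ell$ is an affine function on $H$ that vanishes at $p$. These finitely many functions generate a free abelian group; let $\ell_1,\dots,\ell_m$ be a basis.

Restrict the $\ell_a$ to $\Gamma$ and view them as functions of $w\in U$. An affine function that is constant on $\Gamma$ is constant on $H$, so no non-trivial rational combination of the $\ell_a$ is constant. Their Jacobian has rank $d$, because $r$ is a smooth function of them.

Let $F=\mathbb R(e^{\ell_1},\dots,e^{\ell_m})$. By (8), the entries of $\partial\chi$ lie in $F$. So do the partial derivatives of the $\ell_a$, and $F$ is therefore closed under differentiation.

*The exponentials are algebraically independent.* The logarithmic gradient of (7) for $k=0$ reads
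$$
(\partial\chi)^\top\chi=w-\nabla\log E_0+\nabla\log(\tilde E_0\circ\chi)+\nabla\log\lvert\det\partial\chi\rvert.
$$
The last three terms have entries in $F$. Hence the coordinates of $\chi$, and with them all the $\ell_a$, lie in $F(w_1,\dots,w_d)$. Ax's theorem now gives
$$
m+d\ \le\ \operatorname{trdeg}_{\mathbb R}F(w_1,\dots,w_d)\ \le\ \operatorname{trdeg}_{\mathbb R}F+d.
$$
So $e^{\ell_1},\dots,e^{\ell_m}$ are algebraically independent on $\Gamma$.

*The graph is flat.* On $H$, the function $E_k(w)\tilde E_0(\tilde w)-E_0(w)\tilde E_k(\tilde w)$ is a Laurent polynomial in the $e^{\ell_a}$. It vanishes on $\Gamma$, so it is the zero polynomial and vanishes on all of $H$. Thus $r(w)=\tilde r(\tilde w)$ on $H$.

By the implicit function theorem, the solutions of this equation near $p$ are exactly the points of $\Gamma$. Hence $\Gamma$ and $H$ coincide near $p$, and $\chi$ is affine. ∎

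**Proposition 7.** *Assume (C1). Let $h$ be a link from a latent model with $\rho=L$ to any latent model, of dimension $\tilde L$. Then $\tilde L=L$, the group $\Sigma$ is finite, and there is a rigid link $\tau$ such that $h(z)\in\{\tau\omega z:\omega\in\Sigma\}$ for almost every $z$.*

*Proof.* Choose slices $s_0,\dots,s_L$ such that $r=(\log(s_k/s_0))_{k=1}^L$ has an invertible Jacobian somewhere. The determinant of $\partial r$ is analytic jointly in $z$ and the frozen states. For almost every choice of frozen states, it is therefore non-zero for almost every $z$.

Let $T$ be any Borel set of positive measure on which $h$ is injective. Steps 1–3 show that $h$ agrees with a rigid link on a subset of $T$ of positive measure. Whenever we shrink $T$, we keep its measure positive.

*Step 1: the link is analytic on a piece.* By Fubini's theorem, we can choose the frozen states in $T$ so that $\det\partial r\not\equiv0$ and (5) holds almost everywhere along each slice. Taking ratios cancels $J$. This gives $r=\tilde r\circ h$ almost everywhere on $T$, with $\tilde r$ analytic on $\mathbb R^{\tilde L}$.

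Shrink $T$ so that this identity holds on all of $T$, and so that $T$ lies in a ball on which $r$ is a diffeomorphism. Then $\psi=r^{-1}\circ\tilde r$ is analytic on an open set containing $h(T)$, and $\psi(h(z))=z$ on $T$. (Sahani, 2026, obtains analyticity by a similar inversion.)

By Sard's theorem, $\partial\psi(h(z))$ has rank $L$ for almost every $z\in T$. Countably many charts in which $\psi$ is a coordinate projection cover these points, so we may shrink $T$ until $h(T)$ lies in one of them. The set $h(T)$ has positive measure and meets each fibre of $\psi$ at most once. Fubini's theorem then forces $\tilde L=L$.

After shrinking $T$ again, $h$ agrees on $T$ with an analytic diffeomorphism defined on a box $U\supseteq T$. We write $h$ for this map in Steps 2 and 3. We have $J=\lvert\det\partial h\rvert$ almost everywhere on $T$. With this value of $J$, identity (5) holds on all of $U^{n_i}$ by analyticity.

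*Step 2: coordinates with random effects.* Fix $i$ and $j\ne j'$, and freeze the other visits in $U$. Write $x=z_j$, $y=z_{j'}$, $\Lambda=\Lambda^i_{jj'}$ and
$$
\kappa(x,y)=x^\top\Lambda y-h(x)^\top\tilde\Lambda h(y).
$$
By (3) and (5),
$$
e^{\kappa(x,y)}=\frac{\sum_ga_g(x)b_g(y)}{\sum_g\tilde a_g(x)\tilde b_g(y)},
$$
for finitely many positive analytic functions on $U$. For every $y$, both $\kappa(\cdot,y)$ and its exponential thus lie in one finitely generated field, namely the one generated by the $a_g$, the $\tilde a_g$ and the coordinates of $x$ and $h(x)$.

By Ax's theorem, the functions $\kappa(\cdot,y)$ span a finite-dimensional $\mathbb Q$-vector space modulo constants. Such a space is countable. For fixed $x$ and $x_0$, the continuous function $y\mapsto\kappa(x,y)-\kappa(x_0,y)$ therefore takes countably many values on the connected set $U$, and is constant. Differentiating in $x$ and $y$ gives
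$$
\Lambda=\partial h(x)^\top\,\tilde\Lambda\,\partial h(y)\qquad\text{for all }x,y\in U.\tag{9}
$$

Fixing $x$ yields $\tilde\Lambda\,\partial h(y)=\partial h(x)^{-\top}\Lambda$. By (4), for each $e_m\in\tilde V$, row $m$ of $\partial h$ is constant and lies in $V$. These rows are independent, and by (9) and (4) they span $V$. Writing $z=(v,w)\in V\oplus V^\perp$, we obtain
$$
h(v,w)=\bigl(Mv+b_0,\ \chi_v(w)\bigr)\in\tilde V\oplus\tilde V^\perp,\qquad M\text{ invertible}.
$$

*Step 3: the other coordinates.* Suppose $d=\dim V^\perp\ge1$, since otherwise $h$ is already affine. Choose the frozen states in $U$ with $\det\partial r\not\equiv0$. Then $s_k=(\tilde s_k\circ h)\lvert\det\partial h\rvert$ on $U$, where $\tilde s_k$ is a positive multiple of a slice of the second model. Shrink $U$ so that $\partial r$ is invertible throughout.

No random effect acts on $V^\perp$, so
$$
s_k(v,w)=\sum_ga_{kg}(v)\,e^{-\|w-m_{kg}\|^2/2},\qquad a_{kg}(v)>0.
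$$
The centre $m_{kg}$ is the $V^\perp$-component of the class mean at the visit of slice $k$, and does not depend on $v$. The $\tilde s_k$ have the same form, with centres $\tilde m_{kg}$.

Fix $v$. The matrix $\partial_wr$ has rank $d$, and $\lvert\det\partial h\rvert=\lvert\det M\rvert\,\lvert\det\partial\chi_v\rvert$. Lemma 6, applied to $s_0$ and $d$ suitable other slices, shows that $\chi_v$ is affine and invertible. The identities between all the $s_k$ and $\tilde s_k$ then extend to every $w$. By independence of Gaussian densities, $\chi_v$ sends each centre $m_{kg}$ to some centre $\tilde m_{kg'}$.

The centres $m_{kg}$ affinely span $V^\perp$. Indeed, if they lay in a hyperplane, $r$ would be constant along its normal. So $\chi_v$ belongs to a finite set of affine maps. It depends continuously on $v$, and is therefore constant in $v$.

Thus $h$ is affine on $U$. For its affine extension, (5) holds everywhere by analyticity, so this extension is a link. By Lemma 3, it is rigid.

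*Step 4: assembling the pieces.* Since $T$ was arbitrary, countably many disjoint sets $T_1,T_2,\dots$ of positive measure cover almost all of $\mathbb R^L$, with $h$ equal to a rigid link $\tau_k$ on $T_k$. In particular, $J=1$ almost everywhere. Put $\tau=\tau_1$. Applying (5) with $z_j\in T_k$ and the other visits in $T_1$ gives
$$
p_i(\dots,z_j,\dots)=p_i(\dots,\tau^{-1}\tau_kz_j,\dots)
$$
on a set of positive measure, hence everywhere. This holds for all $i$ and $j$, so $\tau^{-1}\tau_k\in\Sigma$.

Finally, $\Sigma$ is closed and fixes the barycentre of $s_0$, so it is compact. Take a ball on which $r$ is injective. An element of $\Sigma$ close to the identity maps a smaller concentric ball into it and preserves $r$. It therefore fixes the smaller ball pointwise and is the identity. So $\Sigma$ is discrete, hence finite. ∎

### A.5 Identifiability of the Decoder

**Lemma 8.** *If $\rho<L$, some open set has analytic coordinates $t_1,\dots,t_L$ in which every slice measure $s(z)\,dz$ has a density depending only on $t_1,\dots,t_\rho$.*

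*Proof.* Take slices $s_0,\dots,s_\rho$ as in the definition of $\rho$. Put $t_k=\log(s_k/s_0)$ for $k\le\rho$, and complete these functions to coordinates ranging over a box. For any slice $s$, maximality of $\rho$ puts $\nabla\log(s/s_0)$ in the span of $\nabla t_1,\dots,\nabla t_\rho$. So $s/s_0$ depends only on $t_1,\dots,t_\rho$.

Write $s_0\,dz=a(t)\,dt$ with $a>0$, and replace $t_L$ by an analytic primitive of $a$ with respect to $t_L$. In the new coordinates, $s_0\,dz=dt$. ∎

**Proof of Theorem 2.**

*Part 1.* Lemmas 4 and 5 give equal noise variances and the link $h=\tilde f^{-1}\circ f$. Proposition 7 gives a rigid link $\tau$, and Lemma 3 gives (2). If $\Sigma$ is trivial, then $h=\tau$ almost everywhere.

Now suppose that both decoders are continuous and injective. The finitely many closed sets $F_\omega=\{z:f(z)=\tilde f(\tau\omega z)\}$, $\omega\in\Sigma$, cover almost all of $\mathbb R^L$, hence all of it. Set $\zeta(z)=\omega z$ on $F_\omega$. This is well defined because $\tilde f$ is injective, and injective because $f$ is. It maps each finite $\Sigma$-orbit into itself, so it is a bijection. Its inverse equals $\omega^{-1}$ on the closed set $\omega F_\omega$.

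A map that is isometric on each of finitely many closed sets covering $\mathbb R^L$ is $1$-Lipschitz. To see this, move along a segment. At the current point, choose a set containing it and some later point, and jump to the last point of that set on the segment. No set is used twice, so the triangle inequality gives the claim.

Applied to $\zeta$ and $\zeta^{-1}$, this shows that $\zeta$ is a rigid motion. Then $\tau\zeta$ equals $h$ almost everywhere, so it is a rigid link, and it may replace $\tau$.

*Part 2.* By Fubini's theorem, applied one visit at a time, a Borel bijection that preserves every slice measure preserves every $P_i$. It suffices to find such a bijection $h$ that is not almost everywhere affine. The constructions follow the measure-preserving maps of Hyvärinen and Pajunen (1999) and the localised symmetries of Wu (2026). In each case, $h$ is the identity outside the set described.

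- If $\rho<L$, use the coordinates of Lemma 8, centred at a point, and change the sign of $t_L$ inside a small ball.
- If $\rho\le L-2$, instead rotate $(t_{L-1},t_L)$ by an angle that is a non-zero smooth function of $\|t\|^2$, supported in a small ball. This is a smooth diffeomorphism.
- If $\omega\in\Sigma$ is not the identity, apply $\omega$ inside a ball centred at the barycentre of a slice.

Each map preserves every slice measure, is the identity on an open set, and moves a set of positive measure. ∎

### A.6 Identifiability of the Classes

Under (C2) and (C3), every row $x_S$ with $u^\top x_S=1$ is an affine combination of the rows of $X_{S,i_0}$. All class means at such rows therefore have the same component in $W^\perp$. Moreover, $W^\perp\subseteq V^\perp$. The $W^\perp$-components of the latent states are thus independent Gaussian vectors with one common law, independent of the class and of the $W$-components.

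**Lemma 9.** *Assume (C1)–(C3). For $z,z'\in\mathbb R^L$, the ratio $s(z)/s(z')$ is the same for all slices $s$ if and only if $\Pi z=\Pi z'$.*

*Proof.* Each slice is a function of $\Pi z$ times one common Gaussian density on $W^\perp$. This proves sufficiency. Conversely, suppose $s(z)=\lambda s(z')$ for all slices.

*Random effects.* Fix $i$ and $j$, and regard both sides as functions of the frozen states. After a common Gaussian factor is cancelled, (3) makes them exponential sums. Their sets of exponents are
$$
\bigl\{(\beta_{igj'}-\Lambda^i_{j'j}z)_{j'\ne j}\bigr\}_g\quad\text{and}\quad\bigl\{(\beta_{igj'}-\Lambda^i_{j'j}z')_{j'\ne j}\bigr\}_g.
$$
These sets must coincide. No non-zero translation preserves a non-empty finite set, so $\Lambda^i_{j'j}(z-z')=0$ for all $j'\ne j$. By (4), $z-z'\in V^\perp$.

*No two classes differ at one visit only.* Take $i=i_0$ and drop that index. Suppose $\beta_{gj'}=\beta_{g'j'}$ for all $j'\ne j$. For each $l$, there is then a scalar $\gamma_l$ with
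$$
X_S\bigl(b_l^{(g)}-b_l^{(g')}\bigr)=\gamma_l\,\Omega_le_j=\gamma_l\bigl(e_j+X_RD_lX_R^\top e_j\bigr).
$$
If $\gamma_l\ne0$, then $e_j$ lies in the column space of $[X_S\ X_R]$. Deleting row $j$ would then lower the rank, contrary to (C3). Hence all $\gamma_l$ vanish, so $B^{(g)}=B^{(g')}$ and $g=g'$.

*Class means.* For $i_0$, the $G$ exponents are therefore distinct, and we may compare coefficients class by class. On $V^\perp$, the matrix $\Lambda_{jj}$ is the identity and $\beta_{gj}$ agrees with the class mean. Since $z-z'\in V^\perp$, the comparison gives
$$
\bigl(B^{(g)}x_{S,i_0j}\bigr)^\top(z-z')=\log\lambda+\tfrac12\bigl(\|z\|^2-\|z'\|^2\bigr)\quad\text{for all }g,j.
$$
Taking affine combinations extends this to all design rows. Hence $z-z'\in W^\perp$. ∎

**Proof of Theorem 1.** Lemmas 4 and 5 give equal noise variances and the link $h=\tilde f^{-1}\circ f$.

*The link descends to the active subspaces.* For each $(i,j)$, draw a sequence of frozen states independently from a standard Gaussian law. Almost surely, the sequence is dense, its visit-wise image under $h$ is dense, and (5) holds almost everywhere along each of the resulting slices. Fix such sequences.

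On some conull Borel set $T$, we then have $s(z)=\tilde s(h(z))J(z)$ for all these slices, where $\tilde s$ is a positive multiple of the corresponding slice of the second model. Slices depend continuously on the frozen states. Lemma 9, applied to both models, therefore gives
$$
\Pi z=\Pi z'\iff\tilde\Pi h(z)=\tilde\Pi h(z')\qquad\text{for }z,z'\in T.\tag{10}
$$
By Fubini's theorem, some $t\in W^\perp$ satisfies $w+t\in T$ for almost every $w\in W$. Put $\bar h(w)=\tilde\Pi h(w+t)$. By (10), $\bar h$ is injective outside a null set, and $\tilde\Pi h=\bar h\circ\Pi$ almost everywhere. So $\bar h$ is a link between the two models projected onto $W$ and $\tilde W$.

*The projected link is rigid.* By (10), $W=\{0\}$ if and only if $\tilde W=\{0\}$, and in that case there is nothing to show. Otherwise, take an orthonormal basis of $W$ containing the $e_l\in V$, and likewise for $\tilde W$. In these bases, the projected models are again latent models of the form (1), with the same designs.

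By Lemma 9, ratios of slices separate the points of $W$. The first projected model therefore has a trivial symmetry group, and by Lemma 8 it has $\rho=\dim W$. Proposition 7 shows that $\dim\tilde W=\dim W$, and that $\bar h$ is almost everywhere equal to an affine isometry.

Extend this isometry by any affine isometry from $W^\perp$ onto $\tilde W^\perp$ that matches the two Gaussian means. The result is a rigid link $\tau$ with $\tilde\Pi h=\tilde\Pi\tau$ almost everywhere, which is part 3. Since (C3) implies (C3′), Lemma 3 gives part 1.

*The partition.* Let $\mu$ be the law of $z_{11}$, and take any design of $n$ rows with $u^\top x_S=1$. Given class $g$, the latent states have a density $q_g$ with respect to $\mu^{\otimes n}$ that depends only on their projections onto $W$. The same holds for $\tilde q_g$ and $\tilde W$.

With the maps applied at each visit, (2) and part 3 give $q_g=\tilde q_g\circ\tau=\tilde q_g\circ h$ almost everywhere. Since $h$ sends $\mu$ to $\tilde\mu$, it sends the latent law of class $g$ to its counterpart in the second model. Applying $\tilde f$ and adding the common noise proves part 2. ∎

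### A.7 Scope of the Conditions

**Remark 10 (Designs).** *Random effects within the fixed-effect span.* Suppose $x_R$ is a fixed linear image of $x_S$ under a map of rank $R$, as $(1,t)$ is for cubic B-splines. Then (C3) says that $X_{S,i_0}$ keeps rank $S$ when any row is deleted. It also implies (C1). Indeed, if $X_{R,i_0}DX_{R,i_0}^\top$ is diagonal, its columns are multiples of the $e_j$ lying in the column space of $X_{R,i_0}$, so they vanish. As $X_{R,i_0}$ has rank $R$, this gives $D=0$. A complete B-spline basis sums to one, which is (C2).

*Sparse cohorts.* If every $D_l$ is non-zero, the random-effects step of Lemma 9, which uses only (C1), shows that ratios of slices separate points. Hence $\Sigma$ is trivial and, by Lemma 8, $\rho=L$. For a random intercept and slope, three subjects with two generic visit times each give (C1). For a polynomial basis of degree $S-1$, more than $G(S-1)$ distinct visit times in the cohort give (C3′). Theorem 2 then applies with two visits per subject.

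**Remark 11 (Neural decoders).** Write $f=C\psi+c_0$, where $\psi:\mathbb R^L\to\mathbb R^m$ is the last hidden layer. Suppose that the widths do not decrease from $L$ to $m$ and that the hidden weights have full rank. Suppose also that the activation is $C^1$ with positive derivative, as the standard ELU and tanh are. Then $\psi$ is an injective $C^1$ immersion.

Let $K\ge2L+1$. As in Whitney's projection argument, the triples $(z,z',C)$ with $z\ne z'$ and $C\psi(z)=C\psi(z')$ form a $C^1$ manifold of dimension $Km+2L-K<Km$. Hence $f$ is injective for almost every $C$, even if the output layer narrows. Each $L\times L$ minor of $C\,\partial\psi(0)$ is a non-zero polynomial in $C$, so for almost every $C$ the row-deletion property holds near $0$. Any two such networks whose weights avoid a null set are thus admissible and satisfy (C4a).

**Remark 12 (Local injectivity).** Steps 1–3 of Proposition 7 use (5) only on $T^{n_i}$. The conclusion (2) of Theorem 2 therefore holds for arbitrary Borel decoders satisfying (C4), provided that both are injective on the preimage of one Borel set that $f(z_{11})$ hits with positive probability. This parallels the weak injectivity of Kivva et al. (2022).

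**Remark 13 (What fails without the conditions).** *The additional visit in (C3).* Take $L=1$ and $R=0$, and give all subjects one invertible $S\times S$ design. Take $2^S$ equally likely classes whose mean vectors run through $\{0,1\}^S$. The visits are then independent with a common law, which an increasing analytic bijection $h$ sends to $\mathcal N(0,1)$. The decoder $f\circ h^{-1}$ with a single class gives the same observations. With $S$ visits, even $G$ is not identified.

*Distinct visits in (C1).* The condition of Letzelter et al. (2026) includes the entries $j=j'$, and it does not suffice in Theorem 2. Take $L=G=1$, a non-constant mean, a random intercept of variance $D$ and one visit per subject. Multiplying the latent state by $a>1$ gives another such model, with $1+\tilde D=a^2(1+D)$, and the decoder absorbs the factor.

*The noise condition (C4).* Take $K=L$, $f(z)=z$ and unit noise variances. For $0<a<1$, the parameters $\tilde f(z)=az$, $\tilde B^{(g)}=B^{(g)}/a$, $\tilde D_l=D_l/a^2$ and $\tilde\sigma_{y,k}^2=2-a^2$ give the same observations under every design.
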